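# FedRace: Global Condition-Free Linear Convergence with Optimal Uplink in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FLECS (Agafonov, Kamzolov, Tappenden, Gasnikov and Takáč) is designed for $n$ small devices, a powerful server, cheap downloads and expensive uploads. Its main theorem gives global linear convergence on strongly convex problems in $\mathbb R^d$. Every device uploads at least one vector per iteration, and the guaranteed contraction factor is no better than $1-1/\kappa$, where $\kappa$ is the condition number.

For convex local losses we give a method whose global contraction factor is any prescribed $\rho\le 1/2$. An iteration uploads $n+\tilde O(d/\rho^2)$ compressed vectors in total, and $\kappa$ enters only through logarithms. Once $n$ exceeds $d$ by logarithmic factors, an average of two vectors per device therefore multiplies the error bound by $\tilde O(\sqrt{d/n})$. If $d\le n^{1-\Omega(1)}$ and the problem parameters are polynomial in $n$, the total uplink at high accuracy is $O(nd\log(1/\varepsilon))$ bits, and we prove a matching lower bound. Neither data similarity nor a Lipschitz Hessian is assumed.

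## 1 Introduction

We study the problem

$$\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},\tag{1}$$

where only worker $i$ can access $f_i$. The architecture is that of FLECS [1]. A worker can hold a thin $d\times m$ matrix but not a $d\times d$ one, while the server has ample resources. The scarce resource is the link from the workers to the server, as in a network of battery-powered devices.

Suppose $\mu I\preceq\nabla^2F\preceq LI$, and put $\kappa=L/\mu$. With its largest admissible step, Theorem 1 of [1] gives

$$F(w_k)-F^\star\le\Big(1-\frac{\omega^2}{\Omega^2\kappa}\Big)^k\,[F(w_0)-F^\star],$$

where $\omega<\Omega$ are truncation constants. Theorem 2 of [1] states a factor $1/2$, but only near the solution and on the hypothesis that the Hessian approximations stay accurate.

Other methods do better globally. To our knowledge, the best published bounds for general convex $f_i$ amount to

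$$\min\{\,n+\sqrt{n\kappa},\ nd\,\}\tag{2}$$

uploaded vectors per constant-factor reduction of the error. The first term comes from accelerated variance reduction and the second from cutting planes. On an ill-conditioned problem, each worker thus uploads about as much as a full Hessian for every digit of accuracy. We show that this is unnecessary if the workers inspect the server's trial points and mostly remain silent.

### 1.1 Contributions

We introduce FedRace, which has the following properties.

- **A global rate independent of conditioning.** One iteration contracts the error bound by $\rho$ and uploads $n+\tilde O(d/\rho^2)$ vectors (Theorem 1). Taking $\rho=1/2$ replaces the product $nd$ in (2) by the sum $n+\tilde O(d)$.
- **Optimal uplink with many workers.** If $d\le n^{1-\Omega(1)}$ and $\kappa$ is any polynomial in $n$, a constant number of vectors per worker, on average, gives any inverse-polynomial accuracy. The number of bits is optimal up to a constant factor (Corollary 1 and Theorem 3).
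- **Nonsmooth losses.** The same rate holds for convex Lipschitz losses, without strong convexity (Theorem 2).
- **Light workers and heterogeneous data.** In a gradient round, a worker computes one gradient and multiplies it by a sketch with logarithmically many columns. It keeps $O(d)$ numbers between rounds.

**Table 1.** Amortized cost of reducing the error by a constant factor, up to constants.

| Method | Uploaded vectors | Gradient rounds |
|---|---|---|
| FLECS [1], counting gradients only | $n\kappa\,\Omega^2/\omega^2$ | $\kappa\,\Omega^2/\omega^2$ |
| Accelerated gradient descent | $n\sqrt\kappa$ | $\sqrt\kappa$ |
| Mini-batch Katyusha [9] | $n+\sqrt{n\kappa}$ | $\sqrt\kappa$ |
| Cutting planes [13] | $nd$ | $d$ |
| FedRace, $\rho=1/2$ | $n+\tilde O(d)$ | $\tilde O(d)$ |
| FedRace, $d\le n^{1-b}$ (Corollary 1) | $n/\log n$ | $\tilde O(dn^{2b/3})$ |

The improvement concerns the uplink, and it has a price. Unlike Theorem 1 of [1], we need every $f_i$ to be convex, as it is in the logistic regression experiments there. An iteration contains $\tilde O(d/\rho^2)$ gradient rounds. The server computes means and covariances of explicit log-concave densities, and we treat these computations as exact.

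**Organization.** Section 2 reviews earlier work and Section 3 describes the method. Section 4 states the guarantees and Section 5 lists open questions. The proofs are in Appendix A, and Appendix B implements the selection of a worker.

## 2 Related Work

FedNL [2], FLECS [1], FLECS-CGD [3] and C2EDEN [4] transmit compressed or partial Hessians. A recent regularized Newton method with compressed Hessians has a global $O(k^{-2})$ rate [5]. Quasi-Newton methods with global superlinear guarantees [6, 7, 8] can also be run on the server. Their condition-free phases require a Lipschitz Hessian and begin after a number of iterations that depends on $d$ or $\kappa$. Each of those iterations needs a gradient from every worker.

Accelerated variance reduction [9] gives the first term of (2). Accelerated methods with unbiased compression have a comparable uplink [10, 11]. In high dimension this term is essentially optimal as a count of gradient *evaluations* [12]. Our result is consistent with that lower bound, because most gradients evaluated by FedRace are never sent.

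Cutting planes [13] give the second term of (2), with refinements when each $f_i$ depends on few coordinates [14, 16]. Bounds in which the number of workers and the leading power of $d$ appear in separate terms are known for structured problems. Examples are regression and linear programming in the blackboard model [15] and high-accuracy least squares [16].

One could also run cutting planes on the lifted set $\{(w,t):f_i(w)\le t_i\}\subset\mathbb R^{d+n}$ and upload one violated constraint at a time, in the spirit of [15]. The usual volume analysis then spends order $n+d$ uploads, and as many sequential rounds, per constant factor. FedRace needs only $\tilde O(d)$ rounds for a constant factor, and it can gain a polynomial factor from $O(n)$ uploads.

The study of bit complexity began with [17]. Alistarh and Korhonen [18] proved lower bounds of order $nd\log(1/\varepsilon)$ on two-way communication and matched them in regimes with constant $\kappa$. Alimisis, Davies and Alistarh [19] reduced the dependence on $\kappa$ for generalized linear models and for local Newton iterations. Our Theorem 3 is a version of this lower bound that charges only the uplink, proved by a standard information argument.

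Several of our ingredients are known. Reference gradients come from variance reduction [20]. Skipped uploads and norm-based client sampling appear in [21, 22], and selection by competing timers appears in [23]. Playing the mean of a continuous exponential-weights distribution is used in [24], and adding a convex correction to a linear loss is used in [25].

Our main step combines an absolute-value correction with a one-sided bound that follows from convexity of the local losses, namely (9) below. Together they allow a soft cutting-plane step to be made from a single worker's message.

## 3 FedRace

Communication proceeds in slots. In each slot the server may broadcast, and each worker may upload a message or stay silent. Broadcasts are free. An upload is charged for a prefix-free encoding of its content, its sender and the number of slots since the previous upload. Timing therefore carries no uncharged information.

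Iteration $k$ starts from a point $w_k$, an error bound $\Delta_k$ and reference gradients $h_k^i$ known to the server. It has three parts, of which the first two are repeated for $T$ gradient rounds.

1. **Worker step.** The server broadcasts a trial point and a sketch. Each worker scores the difference between its gradient and its reference. At most one worker uploads this difference.
2. **Density update.** The server uses the message to update a log-concave density that tracks the minimizer. The inverse covariance takes the place of a Hessian approximation.
3. **Iterate update.** The trial points are averaged, and each worker uploads one vector to refresh its reference.

### 3.1 Initialization

The inputs are $w_0$, $\rho\in(0,1/2]$, $\delta\in(0,1)$ and a positive number

$$\Delta_0\ge 2\langle\nabla F(w_0),w_0-w^\star\rangle ,$$

where $w^\star$ is the minimizer. One valid choice is $2\|\nabla F(w_0)\|^2/\mu$, which is at most $4\kappa[F(w_0)-F^\star]$. Put $\Delta_k=\rho^k\Delta_0$ and

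$$r_k=\sqrt{2\Delta_k/\mu},\qquad \mathcal B_k=\{u:\|u-w_k\|\le r_k\},\qquad Q=8n\kappa/\rho .\tag{3}$$

For a sufficiently small absolute constant $c_0>0$, set

$$\beta=\frac{\rho}{320},\qquad \eta=\frac{c_0\beta}{\log(3/\delta)},\qquad D=2d\log\frac{260\,Qd}{\beta},$$

$$T=\Big\lceil\frac{64D}{\eta\beta}\Big\rceil,\qquad m=\Big\lceil4\log\frac{6(n+1)T}{\delta}\Big\rceil .$$

The compressor $\mathcal C_k$ rounds each coordinate to the nearest multiple of $\zeta_k/\sqrt d$, where $\zeta_k=\beta\Delta_k/r_k$. Its error has norm at most $\zeta_k/2$, so

$$|\langle\mathcal C_k(v)-v,y\rangle|\le\beta\Delta_k\qquad\text{whenever }\|y\|\le2r_k.\tag{4}$$

Each worker uploads $h_0^i=\mathcal C_0(\nabla f_i(w_0))$. Write $h_k=\frac1n\sum_ih_k^i$. The server also keeps an affine function $a_k$ with gradient $h_k$, starting from $a_0(u)=\langle h_0,u-w_0\rangle$.

### 3.2 Worker Step

Iteration $k$ searches the set

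$$K_k=\{u\in\mathcal B_k:\ a_k(u)\ge-2\Delta_k\}.$$

If this set has empty interior, the method stops. This can happen only on the failure event of our analysis.

Let $V_0=0$. In round $t=1,\dots,T$, let $p_t$ be the probability density on $K_k$ proportional to $e^{-V_{t-1}}$. Denote its mean by $x_t$ and its covariance by $\Sigma_t$. The server broadcasts $x_t$ and

$$S_t=\Sigma_t^{1/2}\Xi_t/\sqrt m,$$

where $\Xi_t\in\mathbb R^{d\times m}$ has fresh standard Gaussian entries.

The server takes part as participant $0$. The participants have vectors and weights

$$g_t^0=h_k,\quad \pi_0=1,\qquad\qquad g_t^i=\mathcal C_k\big(\nabla f_i(x_t)-h_k^i\big),\quad\pi_i=\tfrac1n\quad(i\ge1).$$

Participant $i$ computes the score

$$\lambda_t^i=\min\{\|S_t^\top g_t^i\|,\,2Q\Delta_k\}+\Delta_k$$

and draws an independent exponential clock of rate $\pi_i\lambda_t^i$. Let $\tau_t$ be the smallest clock and $i_t$ its owner.

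The protocol of Appendix B finds $i_t$ and a number $\hat\tau_t\in[\tau_t,2\tau_t]$, using $O(1)$ one-bit messages in expectation. The winner, if it is a worker, uploads $g_t^{i_t}$. The server broadcasts $\hat\tau_t$.

### 3.3 Density Update

Define the convex functions

$$\ell_t^i(u)=\frac{\eta}{\lambda_t^i}\Big(\langle g_t^i,u-x_t\rangle+\beta\,|\langle g_t^i,u-x_t\rangle|+\beta\Delta_k\Big).\tag{5}$$

The server sets $V_t=V_{t-1}+\ell_t^{i_t}$. Up to rounding, the linear term has expectation proportional to $\langle\nabla F(x_t),u-x_t\rangle$. The absolute value makes the density contract. The constant term only simplifies the analysis.

### 3.4 Iterate Update

Let $\gamma_t=\hat\tau_t/\sum_s\hat\tau_s$ and $w_{k+1}=\sum_t\gamma_tx_t$. Worker $i$ uploads the compressed increment in

$$h_{k+1}^i=h_k^i+\mathcal C_k\Big(\sum_t\gamma_t\nabla f_i(x_t)-h_k^i\Big).\tag{6}$$

It also uploads the scalar $c^i$ obtained by rounding $\sum_t\gamma_t\langle\nabla f_i(x_t)-h_k^i,\,w_{k+1}-x_t\rangle$ to the nearest multiple of $\beta\Delta_k$. Both messages can be formed from running sums of size $O(d)$. The server sets

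$$a_{k+1}(u)=\frac1n\sum_ic^i+\langle h_{k+1},u-w_{k+1}\rangle.\tag{7}$$

> **Algorithm 1 (FedRace).** Collect $h_0^1,\dots,h_0^n$. For $k=0,1,\dots$:
> 1. Form $K_k$ and set $V_0=0$.
> 2. For $t=1,\dots,T$, broadcast $x_t$ and $S_t$, run the race, receive $g_t^{i_t}$, and set $V_t=V_{t-1}+\ell_t^{i_t}$.
> 3. Set $w_{k+1}=\sum_t\gamma_tx_t$ and apply (6) and (7).

## 4 FedRace: Convergence Theory

**Assumption 1.** Every $f_i:\mathbb R^d\to\mathbb R$ is convex.

Where $f_i$ is not differentiable, $\nabla f_i$ denotes a fixed choice of subgradient, and $\nabla F=\frac1n\sum_i\nabla f_i$.

**Assumption 2.** $F$ is twice continuously differentiable, and $\mu I\preceq\nabla^2F(w)\preceq LI$ for all $w$, with $\mu>0$.

Write $z_+=\max\{z,0\}$. We call state $k$ *valid* if $w^\star$ lies in the interior of $\mathcal B_k$ and

$$F(w_k)-F^\star\le\Delta_k/2,\qquad |a_k(w^\star)|\le\Delta_k,\tag{8}$$

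$$\frac1n\sum_{i=1}^n\langle\nabla f_i(x)-h_k^i,\,w^\star-x\rangle_+\le\Delta_k\qquad\text{for all }x\in\mathcal B_k.\tag{9}$$

Within iteration $k$, put

$$e_t=\langle\nabla F(x_t),x_t-w^\star\rangle\ge0,\qquad \bar e_k=\sum_t\gamma_te_t .$$

The following two lemmas hold under Assumptions 1 and 2.

**Lemma 1.** State $0$ is valid. If state $k$ is valid and $\bar e_k\le\Delta_{k+1}/2$, then state $k+1$ is valid.

**Lemma 2.** Conditionally on any history for which state $k$ is valid, $\bar e_k\le\Delta_{k+1}/2$ with probability at least $1-\delta$.

They lead to the main result.

**Theorem 1.** Let Assumptions 1 and 2 hold, and put $\mathcal L=\log(nd\kappa/\rho)$. For every $N$, with probability at least $1-N\delta$, Algorithm 1 satisfies

$$F(w_k)-F^\star\le\rho^k\Delta_0\qquad\text{for all }k\le N.$$

Each iteration uses

$$T=O\big(\rho^{-2}d\,\mathcal L\log(3/\delta)\big)$$

gradient rounds and at most $n+T$ uploaded vectors. In expectation it uses $O((n+T)d\mathcal L)$ uplink bits and $O(T\mathcal L)$ slots. Initialization uses $n$ vectors and $O(nd[\mathcal L+\log(1+\Gamma)])$ bits, where $\Gamma=\max_i\|\nabla f_i(w_0)\|/\sqrt{\mu\Delta_0}$.

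In particular, let $\rho=C\sqrt{d\log(2n\kappa)\log(3/\delta)/n}$ for a large absolute constant $C$. If this is at most $1/2$, then $T\le n$. An iteration then costs at most two vectors per worker on average.

**Corollary 1.** Fix $b\in(0,1)$ and $A>0$, and let $n$ be sufficiently large in terms of $b$ and $A$. In the setting of Theorem 1, suppose that

$$d\le n^{1-b},\qquad \kappa,\Gamma\le n^A,\qquad 2^{-n}\le\varepsilon/\Delta_0\le1/n .$$

With $\rho=n^{-b/3}$ and $\delta=n^{-2}$, FedRace reaches error $\varepsilon$ with probability at least $1-1/n$. It uploads

$$O_b\Big(\frac{\log(\Delta_0/\varepsilon)}{\log n}\Big)$$

vectors per worker on average. The expected total uplink is $O_{b,A}(nd\log(\Delta_0/\varepsilon))$ bits.

Smoothness and strong convexity serve only to bound the search radius and the message sizes. They can be replaced as follows.

**Assumption 3.** $F$ has a minimizer $w^\star$ with $\|w_0-w^\star\|<R$, and $\|\nabla f_i(x)\|\le G$ for all $i$ whenever $\|x-w_0\|\le R$.

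**Theorem 2.** Let Assumptions 1 and 3 hold, and let $0<\varepsilon\le GR$. Take $\Delta_0=2GR$, and replace (3) by

$$r_k=R,\qquad\mathcal B_k=\{u:\|u-w_0\|\le R\},\qquad Q=3GR/\varepsilon.$$

After $N=\lceil\log(2GR/\varepsilon)/\log(1/\rho)\rceil$ iterations, $F(w_N)-F^\star\le\varepsilon$ with probability at least $1-N\delta$. The costs are those of Theorem 1, with $\mathcal L=\log(ndGR/(\rho\varepsilon))$ and without the term in $\Gamma$.

Finally, the bit count in Corollary 1 is optimal at high accuracy, even if $\kappa=1$.

**Theorem 3.** Let $0<\varepsilon\le(10n)^{-3}$. Consider any randomized protocol in the model of Section 3, with unlimited computation, downlink and number of slots. Suppose that on every instance

$$f_i(w)=\tfrac12\|w-v_i\|^2,\qquad\|v_i\|\le1,$$

the server returns a point of error at most $\varepsilon$ with probability at least $2/3$. Then on some such instance the expected uplink is at least $\frac1{48}nd\log_2(1/\varepsilon)-\frac12$ bits.

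These instances satisfy Assumptions 1 and 2, and they admit $w_0=0$, $\Delta_0=2$ and $\Gamma\le1$. In the common range of Corollary 1 and Theorem 3, a general problem of the form (1) therefore needs the same order of uplink as averaging $n$ vectors.

## 5 Conclusion

In the architecture of FLECS, convex local losses admit a global linear rate per uploaded vector that depends on conditioning only through logarithms and improves with the number of workers. With many workers, the resulting bit complexity is optimal.

The result is theoretical: the constants are large, and we report no experiments. It remains open whether the same uplink can be attained in $\tilde O(\min\{d,\sqrt\kappa\})$ rounds per digit for all parameter values. It would also be useful to replace the log-concave integrals by cheap matrix updates.

## Appendix A. Proofs

### A.1 Preliminaries

Linear images of log-concave distributions are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(|Y|>s)\le e^{1-s}$ [26, Section 5]. The density bound gives $\mathbb E|Y|\ge\int_0^{1/2}(1-2s)\,ds=1/4$.

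Consequently, let $u$ have a log-concave density with mean $x$ and covariance $\Sigma$. For any vector $g$, with $\sigma^2=g^\top\Sigma g$,

$$\mathbb E|\langle g,u-x\rangle|\ge\sigma/4,\qquad \Pr\big(|\langle g,u-x\rangle|>s\sigma\big)\le e^{1-s}.\tag{10}$$

We also need a crude bound on the sizes of the messages.

**Lemma 3.** For every worker $i$ and every $x\in\mathcal B_k$,

$$\|\nabla f_i(x)-h_k^i\|+\zeta_k\le Q\Delta_k/r_k.$$

If state $k$ is valid, then also $\|h_k\|\le Q\Delta_k/r_k$.

*Proof.* Both $f_i$ and

$$\tfrac{nL}2\|\cdot\|^2-f_i=n\big(\tfrac L2\|\cdot\|^2-F\big)+\sum_{j\ne i}f_j$$

are convex. Hence $f_i$ is differentiable with an $nL$-Lipschitz gradient.

Let $k\ge1$. By (6), $h_k^i$ is within $\zeta_{k-1}/2$ of an average of gradients of $f_i$ at points of $\mathcal B_{k-1}$. Since $w_k\in\mathcal B_{k-1}$, these points are within $3r_{k-1}$ of $x$. Using $\zeta_j=\beta\mu r_j/2$, we obtain

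$$\|\nabla f_i(x)-h_k^i\|+\zeta_k\le4nLr_{k-1}=\frac{8n\kappa}{\sqrt\rho}\,\frac{\Delta_k}{r_k}\le\frac{Q\Delta_k}{r_k}.$$

For $k=0$, the left side is at most $nLr_0+2\zeta_0$, which satisfies the same final bound. For the last claim, take $x=w^\star$, average over $i$, and use $\nabla F(w^\star)=0$. ∎

### A.2 Proof of Lemma 1

Suppose that state $k$ is valid and $\bar e_k\le\Delta_{k+1}/2$. Convexity gives

$$F(w_{k+1})-F^\star\le\sum_t\gamma_t\,[F(x_t)-F^\star]\le\bar e_k\le\Delta_{k+1}/2.$$

By strong convexity, $\|w_{k+1}-w^\star\|^2\le\Delta_{k+1}/\mu<r_{k+1}^2$. So $w^\star$ is interior to $\mathcal B_{k+1}$.

Since $\sum_t\gamma_t(w_{k+1}-x_t)=0$, formula (7) without rounding would give $a_{k+1}(w^\star)=-\bar e_k$. Both $w^\star$ and $w_{k+1}$ lie in $\mathcal B_k$. By (4), the vector and scalar roundings together change this value by at most $2\beta\Delta_k\le\Delta_{k+1}/2$. This proves (8).

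To prove (9), let

$$B_i(y)=f_i(w^\star)-f_i(y)-\langle\nabla f_i(y),w^\star-y\rangle\ge0.$$

For any $x$ and $y$, two applications of convexity give

$$\langle\nabla f_i(x),w^\star-x\rangle\le f_i(w^\star)-f_i(x)\le f_i(w^\star)-f_i(y)-\langle\nabla f_i(y),x-y\rangle.$$

Subtracting $\langle\nabla f_i(y),w^\star-x\rangle$ yields

$$\langle\nabla f_i(x)-\nabla f_i(y),w^\star-x\rangle\le B_i(y).$$

For $x\in\mathcal B_{k+1}$ we have $\|w^\star-x\|\le2r_k$. Hence (4) and (6) imply

$$\langle\nabla f_i(x)-h_{k+1}^i,w^\star-x\rangle_+\le\sum_t\gamma_tB_i(x_t)+\beta\Delta_k.$$

Now $\frac1n\sum_iB_i(x_t)=F^\star-F(x_t)+e_t\le e_t$. The average of the right side over $i$ is therefore at most $\bar e_k+\beta\Delta_k\le\Delta_{k+1}$.

For state $0$, repeat the argument with the single trial point $w_0$. The quantity $\langle\nabla F(w_0),w_0-w^\star\rangle\le\Delta_0/2$ replaces $\bar e_k$, and the rounding errors contribute at most $\beta\Delta_0$. ∎

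### A.3 Proof of Lemma 2

Condition on a valid state $k$, and drop the index $k$. By (8), $w^\star$ is interior to $K$. Every $V_t$ is convex, so every $p_t$ is log-concave, and $x_t\in K$. Lemma 3 gives $\|g_t^i\|\le Q\Delta/r$ for $i=0,\dots,n$. Sums over $i$ in this proof include $i=0$.

**Step 1: first moments at the minimizer.** Put

$$z_t^i=\langle g_t^i,w^\star-x_t\rangle,\qquad y_t^i=|z_t^i|+\Delta.$$

By (4),

$$\Big|\sum_i\pi_iz_t^i+e_t\Big|\le\beta\Delta.\tag{11}$$

The definition of $K$ and (8) give $z_t^0=a(w^\star)-a(x_t)\le3\Delta$. Together with (9) and (4), this yields $\sum_i\pi_i(z_t^i)_+\le5\Delta$. Since $|z|=2z_+-z$ and $\sum_i\pi_i=2$,

$$\sum_i\pi_iy_t^i\le e_t+13\Delta.\tag{12}$$

**Step 2: three likely events.** Let $\sigma_t^i=\|\Sigma_t^{1/2}g_t^i\|$, and note that $\sigma_t^i\le r\|g_t^i\|\le Q\Delta$. The vector $g_t^i$ is determined before $\Xi_t$ is drawn. Thus $\|S_t^\top g_t^i\|^2$ is conditionally distributed as $(\sigma_t^i)^2\chi_m^2/m$.

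The Chernoff bound gives $\Pr(\chi_m^2/m\notin[1/4,4])\le2e^{-m/4}$. With probability at least $1-\delta/3$, the cap in the scores is therefore inactive and

$$\sigma_t^i/2+\Delta\le\lambda_t^i\le2\sigma_t^i+\Delta\qquad\text{for all }t,i.\tag{E1}$$

Let $\Lambda_t=\sum_i\pi_i\lambda_t^i\ge2\Delta$, and condition on everything preceding the clocks of round $t$. Then $\tau_t$ is exponential with rate $\Lambda_t$. The winner is independent of $\tau_t$ and equals $i$ with probability $\pi_i\lambda_t^i/\Lambda_t$.

In particular, the variables $\Lambda_t\tau_t$ are independent standard exponentials. Their sum exceeds $2T$ with probability at most $(2/e)^T\le\delta/3$. Outside this event,

$$\sum_{t=1}^T\tau_t\le T/\Delta.\tag{E2}$$

Finally, put

$$\theta=\frac{\log(3/\delta)}D,\qquad X_t^i=\ell_t^i(w^\star),\qquad q_t=\sum_i\pi_i\lambda_t^i\big(e^{\theta X_t^i}-1\big)>-\Lambda_t.$$

Under the same conditioning,

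$$\mathbb E\,e^{\theta X_t^{i_t}-q_t\tau_t}=\Big(1+\frac{q_t}{\Lambda_t}\Big)\frac{\Lambda_t}{\Lambda_t+q_t}=1.$$

Hence $\exp\big(\theta V_t(w^\star)-\sum_{s\le t}q_s\tau_s\big)$ is a nonnegative martingale starting at $1$. By the maximal inequality, it stays below $3/\delta$ with probability at least $1-\delta/3$. In that case

$$V_t(w^\star)\le D+\frac1\theta\sum_{s\le t}q_s\tau_s\qquad\text{for all }t\le T.\tag{E3}$$

The rest of the proof is deterministic and assumes (E1)–(E3).

**Step 3: the total mass decreases.** Let

$$Z_t=\frac1{\operatorname{vol}K}\int_Ke^{-V_t}.$$

Fix a round, and write $g,\sigma,\lambda,\ell$ for the winner's quantities. For $u\sim p_t$, the linear term of $\ell(u)$ has mean zero. By (10) and (E1),

$$\mathbb E\,\ell(u)\ge\eta\beta\,\frac{\sigma/4+\Delta}{2\sigma+\Delta}\ge\frac{\eta\beta}8.$$

Put $Y=|\langle g,u-x_t\rangle|/\sigma$, with $Y=0$ if $g=0$. Then (E1) gives $|\ell(u)|\le\eta(4Y+1)$. By the tail bound in (10),

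$$\mathbb E\big[(4Y+1)^2e^{(4Y+1)/8}\big]\le C_0$$

for an absolute constant $C_0\ge1$.

Take $c_0\le1/(16C_0)$, so that $\eta\le1/8$ and $C_0\eta\le\beta/16$. The inequality $e^{-v}\le1-v+v^2e^{|v|}$ gives

$$\frac{Z_t}{Z_{t-1}}=\mathbb E\,e^{-\ell(u)}\le1-\frac{\eta\beta}8+C_0\eta^2\le e^{-\eta\beta/16}.$$

Since $Z_0=1$ and $64D\le\eta\beta T\le65D$, we conclude that

$$Z_t\le1\ \text{ for all }t,\qquad Z_T\le e^{-4D}.\tag{13}$$

**Step 4: mass near the minimizer.** Let

$$\alpha=\Big(\frac{\beta}{260Qd}\Big)^2,\qquad K^\star=w^\star+\alpha(K-w^\star)\subseteq K.$$

Then $\operatorname{vol}K^\star/\operatorname{vol}K=\alpha^d=e^{-D}$. Each $\ell_t^i$ is $(2\eta Q/r)$-Lipschitz, and every $u\in K^\star$ is within $2\alpha r$ of $w^\star$. Using $\alpha\log(1/\alpha)\le\sqrt\alpha$, we get

$$|V_t(u)-V_t(w^\star)|\le4\alpha\eta QT\le\frac{260Qd}{\beta}\,\alpha\log\frac1\alpha\le1\qquad(u\in K^\star).$$

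Therefore

$$\frac1{\operatorname{vol}K}\int_{K^\star}e^{-V_t}\ge e^{-D-1-V_t(w^\star)}.\tag{14}$$

**Step 5: bounding $q_t$.** We prove by induction on $t$ that

$$q_t\le\theta\eta\,(40\beta\Delta-e_t/2).\tag{15}$$

Suppose (15) holds in all earlier rounds. By (E2), (E3) and $e_s\ge0$,

$$V_{t-1}(w^\star)\le D+40\eta\beta T\le2601D.$$

Since $D\ge1$, inequalities (13) and (14) show that $p_t$ assigns mass at least $e^{-2603D}$ to $K^\star$.

Fix $i$. By (10), the set on which $|\langle g_t^i,u-x_t\rangle|>2605D\sigma_t^i$ has smaller mass than this. Some $u\in K^\star$ therefore satisfies

$$|\langle g_t^i,u-x_t\rangle|\le2605D\sigma_t^i\le5210D\lambda_t^i.$$

Also $|\langle g_t^i,w^\star-u\rangle|\le2\alpha Q\Delta\le\lambda_t^i$. It follows that $y_t^i\le5212D\lambda_t^i$.

By (5), $X_t^i=\eta(z_t^i+\beta y_t^i)/\lambda_t^i$. Taking $c_0\le1/10424$, we obtain

$$|X_t^i|\le\frac{2\eta y_t^i}{\lambda_t^i},\qquad\theta|X_t^i|\le10424\,\eta\log(3/\delta)\le\beta.$$

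For $|v|\le\beta\le1$ we have $e^v-1\le v+\beta|v|$. Applying this with $v=\theta X_t^i$, and then using (11) and (12), gives

$$q_t\le\theta\eta\sum_i\pi_i\big(z_t^i+3\beta y_t^i\big)\le\theta\eta\big[-e_t+\beta\Delta+3\beta(e_t+13\Delta)\big].$$

Since $\beta\le1/6$, this proves (15).

**Step 6: conclusion.** By (13) and (14), $V_T(w^\star)\ge3D-1\ge D$. Combining this with (E3) and (15) gives

$$\sum_t\tau_te_t\le80\beta\Delta\sum_t\tau_t.$$

Because $e_t\ge0$ and $\tau_t\le\hat\tau_t\le2\tau_t$, it follows that $\bar e_k\le160\beta\Delta=\rho\Delta/2$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

By Lemmas 1 and 2 and a union bound, states $0,\dots,N$ are all valid with probability at least $1-N\delta$. The convergence claim follows from (8). Since $D=O(d\mathcal L)$, the bound on $T$ follows from its definition.

An iteration uploads at most one vector per gradient round, and $n$ further vectors in (6). By Lemma 3, each coordinate of each such vector is $\zeta_k/\sqrt d$ times an integer of magnitude at most $\sqrt d\,Q/\beta$. This holds whether or not the state is valid. A vector therefore takes $O(d\mathcal L)$ bits.

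Before rounding, each scalar $c^i$ has magnitude at most $2Q\Delta_k$, so it takes $O(\mathcal L)$ bits. By Lemma 4 below, each race takes $O(\mathcal L)$ bits and slots in expectation. The remaining headers take $O(\log(2n))$ bits each.

Finally, a coordinate of $h_0^i$ is represented by an integer of magnitude $O(1+\sqrt d\,\Gamma/\beta)$. This gives the initialization cost and proves Theorem 1.

For Corollary 1, we have $\mathcal L=O_A(\log n)$ and

$$T=O_A\big(n^{1-b/3}\log^2n\big)\le n.$$

Take $N=\lceil3\log(\Delta_0/\varepsilon)/(b\log n)\rceil$, which is at most $n$ for large $n$. The failure probability is at most $N/n^2\le1/n$. At most $(2N+1)n$ vectors are uploaded, and the expected uplink is $O_A((N+1)nd\log n)$ bits. Since $\log(\Delta_0/\varepsilon)\ge\log n$, both stated bounds follow. ∎

### A.5 Proof of Theorem 2

The preceding proofs use Assumption 2 in only two places: to put $w^\star$ in the interior of $\mathcal B_k$, and to prove Lemma 3. The first fact now holds by Assumption 3.

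For the second, $\zeta_k\le2\beta G$ and $\|h_k^i\|\le G+\beta G$. Both quantities in Lemma 3 are thus at most $3G$. For $k<N$ we have $\Delta_k\ge\varepsilon$, so $3G\le Q\Delta_k/r_k$, as required.

The radii are still nonincreasing, and $\langle\nabla F(w_0),w_0-w^\star\rangle\le GR=\Delta_0/2$. Sections A.2–A.4 therefore apply to iterations $0,\dots,N-1$, and $\Delta_N\le\varepsilon$. The initial gradients have norm at most $G$, so each takes $O(d\mathcal L)$ bits. ∎

### A.6 Proof of Theorem 3

Let $s=3n\sqrt{2\varepsilon}$. The hypothesis on $\varepsilon$ gives $s\le\min\{\varepsilon^{1/6},1/7\}$. Take a maximal $s$-separated subset $\mathcal A$ of the unit ball. A volume comparison gives $|\mathcal A|\ge s^{-d}$. Draw $v_1,\dots,v_n$ independently and uniformly from $\mathcal A$.

Let $\mathcal R$ comprise the server's randomness and all shared randomness. Let $\Pi$ be the binary string of all uploads, including their headers. The pair $(\Pi,\mathcal R)$ determines every broadcast and the output $\hat w$.

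Once this pair is fixed, consistency with it is a separate condition on each worker's input and private randomness. Hence $v_1,\dots,v_n$ are conditionally independent given $(\Pi,\mathcal R)$.

On success, $\|\hat w-\frac1n\sum_jv_j\|\le\sqrt{2\varepsilon}$. The point $n\hat w-\sum_{j\ne i}v_j$ is then within $s/3$ of $v_i$, and so identifies it. Write $H$ for entropy in bits. Conditional independence and Fano's inequality give

$$H(v_i\mid\Pi,\mathcal R)=H\big(v_i\mid\Pi,\mathcal R,(v_j)_{j\ne i}\big)\le1+\tfrac13\log_2|\mathcal A|.$$

Since $|\mathcal A|\ge7$,

$$H(\Pi)\ge I(v_1,\dots,v_n;\Pi\mid\mathcal R)\ge n\big(\tfrac23\log_2|\mathcal A|-1\big)\ge\frac n4\log_2|\mathcal A|\ge\frac{nd}{24}\log_2\frac1\varepsilon.$$

Binary strings have a prefix-free encoding that maps length $j$ to length $2j+1$. Thus $H(\Pi)\le2\,\mathbb E|\Pi|+1$. The claimed bound holds on average over the instances, and hence for at least one of them. ∎

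## Appendix B. Implementing the Race

Fix a gradient round, and put $s_0=1/(6Q\Delta_k)$. The server announces the thresholds $s_0,2s_0,4s_0,\dots$, one per slot. A worker whose clock is at most the announced threshold sends one bit, and the server checks its own clock. Let $s$ be the first threshold reached by any clock. Call the participants with clocks at most $s$ the *contenders*.

The contenders reveal the binary digits of their clocks divided by $s$, one digit per slot. They stop when the smallest value is alone in its dyadic interval and that interval does not contain $0$. This identifies $i_t$. Let $\hat\tau_t$ be $s$ times the right endpoint of the interval. Then $\tau_t\le\hat\tau_t\le2\tau_t$.

**Lemma 4.** In expectation, a race uses $O(\log(2Q))$ slots, $O(1)$ one-bit messages and $O(\log(2nQ))$ uplink bits, including headers.

*Proof.* Realize the clocks as the first arrivals of independent Poisson processes. Because the scores are capped, their union has rate $\Lambda\in[2\Delta_k,6Q\Delta_k]$. Let $\tau<\tau'$ be its first two arrivals. Then $E=\Lambda\tau$ and $E'=\Lambda(\tau'-\tau)$ are standard exponentials.

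Since $s\le\max\{s_0,2\tau\}$, we have $\Lambda s\le1+2E$. Since $\tau/s_0\le3QE$, the number of announcements is at most $2+(\log_2(3QE))_+$. Its expectation is $O(\log(2Q))$.

Given $\tau$, the number of contenders is at most one plus a Poisson variable of mean at most $1+2E$. The number of digits each contender sends is at most

$$1+\log_2\frac{1+2E}{\min\{E,E'\}}.$$

Both counts have second moments bounded by absolute constants. By Cauchy–Schwarz, the expected number of messages is $O(1)$.

A header takes $O(\log(2n)+\log(2+j))$ bits, where $j$ is the number of slots since the previous upload. The terms $\log(2+j)$ sum to at most a constant times the total number of messages and slots. This gives the bound on bits. ∎
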